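# Inverse optimization over the integers: exact rounding in inverse LP with interval coefficients and diffuse optimal solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** In inverse linear programming with interval coefficients, the coefficients are to be chosen from given intervals so that the optimal value equals a prescribed demand. We ask when a real solution can be replaced by an integer one that meets the demand exactly. Suppose that the interval endpoints, the costs and the right-hand sides are integers, and that some real solution has primal and dual optima in which no coordinate carries more than a fraction $1/s$ of the total. Suppose also that the entries of this solution stay away from the endpoints, and that the dimensions, the data and the optima satisfy certain size bounds in terms of $s$. We prove that, for fixed $\eta>0$ and large $s$, an integer solution exists whenever the demand is a nonzero fraction whose numerator has absolute value at most $s^{(1/2-\eta)s}$. The exponent $1/2$ is optimal. The integer solution is entrywise close to the real one, and for rational input it can be computed in expected polynomial time. An analogous theorem holds for the Matrix Casino problem.

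**Keywords** Inverse optimization · Interval optimization · Linear programming · Matrix games · Rounding

## 1 Introduction

### 1.1 The integer inverse problem: definition

Let $\mathbf A=[\underline A,\overline A]$ be an $m\times n$ interval matrix with integer endpoints, and let $b\in\mathbb Z^m$, $c\in\mathbb Z^n$. Consider the optimal value function

$$F(A)=\min\{c^Tx:\ Ax\ge b,\ x\ge0\},\qquad A\in\mathbf A .$$

Following Černý and Hladík (2016), we call a prescribed number $f_0$ the *demand*, and $\Theta^*=\{A\in\mathbf A:F(A)=f_0\}$ the *optimal parameter set*.

**Definition 1** The *integer inverse problem* is to find an integer matrix in $\Theta^*$, or to state that there is none.

Throughout, $e$ is the all-one vector, $e_i$ is a unit vector, and logarithms are binary.

### 1.2 Motivation and examples

**Example A** *Matrix Casino.* The value of a game with payoff matrix $A$ is

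$$\operatorname{val}(A)=\max\{\gamma:\ A^Tx\ge\gamma e,\ e^Tx=1,\ x\ge0\}.$$

In the Matrix Casino problem (Mostafaee et al. 2016), payoffs are selected from intervals to obtain a prescribed value. If the casino pays in whole chips, the payoffs must be integers.

**Example B** *Two options per coefficient.* If all intervals have length one, every coefficient must be put at an endpoint. For $\mathbf A=[0,ee^T]$ and all-one vectors $b,c$, we are asking for a hypergraph of a given size with a prescribed fractional covering number.

### 1.3 The question

Černý and Hladík (2016) ask when $\Theta^*$ is nonempty, how to find a point of it, and what the range of $F$ is (their Problems 1, 2 and 7). Their general method is bisection, which needs a convex parameter set and a continuous $F$. Over the integers there is no intermediate value theorem. Ordinary rounding preserves the optimal value only approximately, whereas a demand can have about $n\log n$ binary digits, all of which must come out right. So the question is:

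*When does a real point of $\Theta^*$ guarantee an integer one?*

*Bibliographic remark.* Prescribing an optimal value by a choice of real costs was studied by Ahmed and Guan (2005). Wu et al. (2024) prescribe the equilibrium and value of a game by modifying real payoffs. Han et al. (2026) use discrete payoffs to install a pure equilibrium.

The closest arithmetic results known to us concern matrices that may be designed freely. Chung et al. (1988) showed that every rational number at least one is a fractional covering number. Hansen et al. (2013), building on Alon and Vũ (1997), constructed $n\times n$ win-lose games whose optimal strategies need probabilities as small as $n^{-(1/2-o(1))n}$. Shah (2020) showed that all integers up to $\Omega(2^n/n)$ are determinants of $n\times n$ binary matrices. In our problem the intervals are given and may all differ, so a specially structured matrix will in general not fit into them.

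## 2 Contribution of this paper

### 2.1 Margin and diffuseness

**Definition 2** A matrix $A$ has *margin* $\varepsilon$ if $\underline A+\varepsilon ee^T\le A\le\overline A-\varepsilon ee^T$. A nonzero vector $x\ge0$ is *$s$-diffuse* if $x_j\le e^Tx/s$ for all $j$.

A positive margin requires every entry of $\mathbf A$ to be a nondegenerate interval. Our theorems use the size condition

$$s\ge s_0,\qquad K\ge1,\qquad 0<\varepsilon\le\tfrac12,\qquad \frac K\varepsilon\,\log(mn)\le s^{\delta}. \tag{1}$$

### 2.2 Main results

**Theorem 1** *For every $\eta>0$ there are $\delta>0$ and $s_0$ such that the following holds under (1). Let $f_0$ be a nonzero fraction whose numerator has absolute value at most $s^{(1/2-\eta)s}$. Suppose that some $A\in\Theta^*$ satisfies these conditions:*

- *(i) $A$ has margin $\varepsilon$;*
- *(ii) the entries of $A,b,c$ have absolute value at most $K$;*
- *(iii) the program has $s$-diffuse primal and dual optimal solutions $x^*,y^*$ with $e^Tx^*,\ e^Ty^*\le K|f_0|$.*

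*Then $\Theta^*$ contains an integer matrix $A'$ with $|A'_{ij}-A_{ij}|<1+\varepsilon$ for all $i,j$.*

The bounds on $e^Tx^*$ and $e^Ty^*$ hold automatically when $b$ and $c$ are positive.

**Theorem 2** *For every $\eta>0$ there are $\delta>0$ and $s_0$ such that the following holds under (1). Let $A\in\mathbf A$ have margin $\varepsilon$ and entries of absolute value at most $K$. Suppose that both players have $s$-diffuse optimal strategies, and that $\operatorname{val}(A)$ is a fraction with denominator at most $s^{(1/2-\eta)s}$. Then there is an integer matrix $A'\in\mathbf A$ with $\operatorname{val}(A')=\operatorname{val}(A)$ and $|A'_{ij}-A_{ij}|<1+\varepsilon$ for all $i,j$.*

In both theorems, for fixed $\eta$ and rational input (including the diffuse optima), a randomized algorithm finds $A'$ in expected polynomial time.

For boxes with balanced rows and columns we obtain a threshold for the range of the optimal value function.

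**Corollary 1** *Fix $K,\varepsilon,\eta>0$ and let $n$ be large enough. Let $A_0$ be any $n\times n$ integer matrix with entries of absolute value at most $K$ whose row and column means are all within $\varepsilon$ of a number $\mu$. Then the set*

$$\{\operatorname{val}(A_0+E):\ E\in\{0,1\}^{n\times n}\}$$

*contains every fraction in $[\mu+4\varepsilon,\ \mu+1-4\varepsilon]$ with denominator at most $n^{(1/2-\eta)n}$. It contains no fraction whose reduced denominator exceeds $n^{(1/2+\eta)n}$.*

Section 3 shows the limits of such statements. Section 4 contains the proofs.

## 3 Negative results

**Proposition 1** *Let $A$ be $n\times n$, and let $A,b,c$ have integer entries of absolute value at most $K\ge1$. The reduced denominator of $\operatorname{val}(A)$ is at most $(K\sqrt{n+1})^{n+1}$. The same bound holds for the absolute value of the reduced numerator of $F(A)$, if $F(A)$ is finite.*

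*Proof* Apply Cramer's rule to a basic optimal solution. The number in question divides the determinant of a square submatrix of $A$, bordered by all-one vectors in the first case and by parts of $b$ and $c$ in the second. Hadamard's inequality gives the bound. □

Constant matrices in the interior of $[0,ee^T]$ have $n$-diffuse optima when $b=c=e$, and their values fill an interval. Hence the exponent $1/2$ cannot be increased in either theorem.

The next examples show that both players need diffuse strategies, and that $1/\varepsilon$ and $K$ must be bounded by powers of $s$.

*Example 1* In the $1\times n$ game $\frac12e^T$, one player has an $n$-diffuse optimal strategy. Every integer $1\times n$ game has an integer value.

*Example 2* The game $\frac1{2n}ee^T\in[0,ee^T]$ has uniform optimal strategies and margin $1/(2n)$. A binary $n\times n$ game has value $0$ if it has a zero column, and value at least $1/n$ otherwise.

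*Example 3* Let $n$ be even, $H=3n^3$ and $\mathbf A=[HI,\ HI+ee^T]$. The matrix $HI+(\frac12+\frac1{2n^2})ee^T$ has margin $1/4$, uniform optimal strategies, and value $f_0=\frac Hn+\frac12+\frac1{2n^2}$.

For a binary matrix $E$, put $r=Ee/n$ and $\bar r=e^TEe/n^2$. The column strategy $e/n-(r-\bar re)/H$ gives every row of $HI+E$ a payoff within $n/H$ of $H/n+\bar r$. There is an analogous row strategy. Thus $\operatorname{val}(HI+E)$ is within $1/(3n^2)$ of $H/n+n^{-2}\mathbb Z$, and it cannot equal $f_0$.

## 4 Exact rounding

### 4.1 A common formulation

Call $(x,y)$ a *$\gamma$-pair* for $(A,b,c)$ if

$$x\ge0,\quad y\ge0,\quad c^Tx=b^Ty=1,\quad Ax\ge\gamma b,\quad A^Ty\le\gamma c. \tag{2}$$

Then $y^TAx=\gamma$. Consequently, the last two systems are tight on the supports of $y$ and $x$, respectively.

**Theorem 3** *For every $\eta>0$ there are $\delta>0$ and $s_0$ such that the following holds under (1). Let $A$ satisfy (i) and (ii), and let $\gamma$ be a fraction with denominator $q\le s^{(1/2-\eta)s}$. Suppose that $(A,b,c)$ has a $\gamma$-pair of $s$-diffuse vectors, each with coordinate sum at most $K$. Then $(A',b,c)$ has a $\gamma$-pair for some integer $A'\in\mathbf A$ with $|A'_{ij}-A_{ij}|<1+\varepsilon$ for all $i,j$.*

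*Proof of Theorems 1 and 2* Let $\sigma=\operatorname{sgn}f_0$. By duality, $x^*,y^*$ are optimal with value $f_0$ if and only if $(x^*,y^*)/|f_0|$ is a $(1/f_0)$-pair for $(A,\sigma b,\sigma c)$. This gives Theorem 1. A $\gamma$-pair for $(A^T,e,e)$ is a pair of optimal strategies certifying $\operatorname{val}(A)=\gamma$. This gives Theorem 2. □

*Proof of Corollary 1* Let $r_i$, $r'_j$ and $\bar r$ be the row means, column means and overall mean of $A_0$. For $f_0$ in the stated interval, add $f_0-r_i-r'_j+\bar r\in[\varepsilon,1-\varepsilon]$ to entry $(i,j)$. All row and column means become $f_0$, so the uniform strategies are optimal. Apply Theorem 2 with $s=n$ and $K+1$ in place of $K$. The second claim follows from Proposition 1. □

It remains to prove Theorem 3. We arrange about $s$ rows and $s$ columns into groups. The leading digits of $\gamma$ are encoded in the row and column sums of the resulting blocks. Random changes inside the blocks then produce a lattice of very large determinant. Modulo this lattice, all remaining digits can be stored in a few short integer vectors. These vectors are written into entries reserved in advance.

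We may assume $\eta\le1/10$. We shrink each interval to $[\lfloor A_{ij}-\varepsilon\rfloor,\lceil A_{ij}+\varepsilon\rceil]$. This keeps the margin and makes the distance bound automatic. Set

$$d=\lceil s^{\eta/4}\rceil,\quad t=d^2,\quad\tau=t-1,\quad h=\lceil\log^2s\rceil,\quad u=\lfloor(1-\eta/2)s/t^2\rfloor .$$

We write $\tilde O(X)$ for a quantity bounded in absolute value by $X$ times a fixed power of $(K/\varepsilon)\log(mn)$. Since $s\le\min(m,n)$ and $|\gamma|\le K^3$, both $h$ and $\gamma$ are $\tilde O(1)$. We take $\delta$ so small that all terms $\tilde O(d^{-1/2})$ below are $o(\varepsilon/K)$ as $s\to\infty$, and we take $s_0$ large.

A quantity is *tiny* if it is bounded by $2^{-h}s^{O(1)}$. It is then smaller than any fixed negative power of $s$.

### 4.2 Groups and blocks

The first lemma uses sampling from mixed strategies, as in Althöfer (1994) and Lipton and Young (1994).

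**Lemma 1** *There are $\lfloor(1-\eta/3)s/t\rfloor$ disjoint groups of $t$ rows, equally many disjoint groups of $t$ columns, and positive integers $B,C$ with the following properties.*

*(a) The multiset of the $b_i$ is the same in every row group, its multiplicities are divisible by $d$, and its sum is $dB$. The same holds for the $c_j$ in the column groups, with sum $dC$.*

*(b) Put $v=d\gamma$. For every row $i$, column $j$, row group $R$ and column group $G$,*

$$\sum_{j'\in G}A_{ij'}\ge vCb_i-\tilde O(t/\sqrt d),\qquad \sum_{i'\in R}A_{i'j}\le vBc_j+\tilde O(t/\sqrt d).$$

*If $i$, respectively $j$, belongs to a group, the estimate is two-sided.*

*Proof* Let $\bar x,\bar y$ be the vectors of the given pair, scaled to have sum one. Then $c^T\bar x,\ b^T\bar y\ge1/K$.

Sample each row $i$ independently with probability $s\bar y_i$. By Bernstein's inequality, with probability $1-o(1)$ the sample has size $s\pm s^{2/3}$, and the mean of every column of $(A\ \,b)$ on the sample is within $\tilde O(s^{-1/3})$ of its $\bar y$-average.

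Split the sample by the value of $b_i$ into at most $2K+1$ strata, with proportions $f_\beta$. Put $n_\beta=d\lfloor df_\beta\rfloor$, except for a largest stratum, whose $n_\beta$ is chosen so that $\sum n_\beta=t$. Then

$$d\mid n_\beta,\qquad n_\beta/t=f_\beta+\tilde O(1/d),\qquad n_\beta\le(1+\tilde O(1/d))\,tf_\beta .$$

Shuffle each stratum and deal $n_\beta$ of its rows to each group. The last inequality shows that there are enough rows.

A nonempty part of a group has at least $d$ rows. We apply the inequality of Hoeffding (1963) for sampling without replacement. With probability $1-o(1)$, all column means on all such parts are within $K\log(mn)/\sqrt d$ of the means on their strata.

Thus every column of $(A\ \,b)$ has, on every group, a mean within $\tilde O(d^{-1/2})$ of its $\bar y$-average. In particular, $dB=t\,b^T\bar y+\tilde O(t/\sqrt d)>0$. Construct the column groups from $\bar x$ in the same way. Part (b) now follows from (2), because the groups lie in the supports of $\bar y$ and $\bar x$. □

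A *block* is a submatrix $R\times G$. It has *level* $g$ if its row sums are $gCb_i$ and its column sums are $gBc_j$. Both prescriptions give the total $gdBC$.

**Lemma 2** *Let $g=v+\tilde O(1)$ be an integer. Suppose that at most six entries of a block are prescribed to be endpoints of their intervals. Then the block can be filled with admissible integers so that it has level $g$.*

*Proof* Insert the prescribed entries into the block of $A$. Let $r,r'$ be the vectors of amounts missing from the required row and column sums, and let $S=e^Tr=e^Tr'$. By Lemma 1 and $B,C\le Kd$, the entries of $r,r'$ are $o(\varepsilon t)$.

Let $a,a'$ be the uniform probability vectors on the rows, respectively columns, that contain no prescribed entry. Add

$$ra'^T+ar'^T-Saa'^T .$$

This corrects all sums and leaves the prescribed entries unchanged. Other entries move by $o(\varepsilon)$, so they stay admissible. We have thus solved a transportation problem with integer sums and integer bounds. By total unimodularity, it has an integer solution (Schrijver 1986). □

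### 4.3 Two lemmas on lattices

An integer matrix is *primitive* if its rows are independent modulo every prime. Equivalently, its rows extend to a basis of the integer lattice, and equivalently, its maximal minors are coprime. We write $\operatorname{vol}M=\sqrt{\det MM^T}$.

Nguyen and Paquette (2020) proved primitivity of nearly square random matrices. We need a version with an arbitrary shift and with randomness only in diagonal blocks. The proof uses the counting argument of Odlyzko (1988) and the distance estimate of Tao and Vu (2006).

**Lemma 3** *Let $M_0$ be an integer matrix with at most $s$ columns and entries of absolute value at most $s-1$. Let its rows be partitioned into $I_0,\dots,I_r$, and let $S_0,\dots,S_r$ be disjoint sets of columns. Assume that the submatrix $I_0\times S_0$ is primitive, and that $|I_l|=u$, $|S_l|=u+2h$ for $l\ge1$. Obtain $M$ by adding independent fair bits to the entries in $I_l\times S_l$, $l\ge1$. With probability $1-o(1)$, $M$ is primitive and $\operatorname{vol}M\ge(u/200)^{ru/2}$.*

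*Proof* Order the rows according to the sets $I_l$, and fix an $h$-element set $S'_l\subset S_l$ for each $l\ge1$. For a row $i\in I_l$, let $U_i=S_0\cup\dots\cup S_l$ and $U_i'=U_i\setminus S'_l$. Over a given field, say that $i$ *fails* if the first $i$ rows are dependent on $U_i$. Say that it *fails weakly* if they are dependent on $U'_i$. Rows of $I_0$ are regarded as doing neither.

*One field.* Condition on the rows before $i\in I_l$, and suppose that none has failed. The rows of $I_0,\dots,I_{l-1}$ are independent on $U_i\setminus S_l$. So, within the span of the previous rows restricted to $U_i$, the vectors supported on $S_l$ form a space of dimension less than $u$.

The bit vectors for which $i$ fails therefore lie in an affine space of dimension less than $u$. Such a space contains at most $2^u$ binary vectors. Hence $i$ fails with probability at most $2^{-2h}$. In the same way, $i$ is the first weak failure with probability at most $2^{-h}$. In particular, except with probability $s2^{-h}$, there is no weak failure over $\mathbb Q$.

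*All primes.* We bound the probability that there is no weak failure over $\mathbb Q$ up to row $i$, while $i$ is the first failure modulo some prime $p$. Let $g'$ and $g$ be the greatest common divisors of the maximal minors of the first $i-1$ rows and of the first $i$ rows, both restricted to $U_i'$. On the event in question they are nonzero. By Hadamard's inequality, each has at most $s^2$ prime divisors.

The primes dividing $g'$ are determined before row $i$ is exposed. They contribute probability at most $s^22^{-2h}$.

If $p\nmid g'$, failure requires $p\mid g$. Expose row $i$ on $U_i'$. This determines $g$. For each $p\mid g$ with $p\nmid g'$, it also determines the unique expression of row $i$ in terms of the previous rows modulo $p$. Failure then prescribes all $h$ bits in $S'_l$. These primes contribute at most $s^22^{-h}$.

Summing over $i$, we find that $M$ is primitive except with probability $3s^32^{-h}=o(1)$.

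*Volume.* Suppose that the rows of $I_0,\dots,I_{l-1}$ have a nonzero maximal minor on columns of $S_0\cup\dots\cup S_{l-1}$. Condition on these rows. Adjoin $I_l$ and $S_l$, and take the Schur complement. It is a fixed real $u\times(u+2h)$ matrix plus a matrix of independent bits.

The distance of its $i$-th row from the span of the preceding rows is a convex $1$-Lipschitz function of the bits of that row. Its mean square is at least $N/4$, where $N=u+2h-i+1$. By the inequality of Talagrand (1995), such a function deviates from its median by $\lambda$ with probability at most $4\exp(-\lambda^2/4)$. So the distance is at least $\sqrt N/4$, except with probability $\exp(-\Omega(h))$.

If this holds for all its rows, the Schur complement has volume at least $4^{-u}\sqrt{u!}$. By the Cauchy–Binet formula and $2h\le u$, it then has a maximal minor of absolute value at least

$$8^{-u}\sqrt{u!}\ge(u/200)^{u/2}.$$

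Start with a nonzero integer minor in $I_0\times S_0$, apply this for $l=1,\dots,r$, and take a union bound over all rows. □

The next lemma stores a fraction with a huge denominator in vectors with polynomially bounded entries.

**Lemma 4** *Let $M$ be primitive, with $r$ rows, $r+k\le s$ columns, $k\ge1$, entries of absolute value at most $s$, and $\operatorname{vol}M\ge q$. Let $\theta\in[0,1)$ with $q\theta\in\mathbb Z$. One can append $k-1$ integer rows to $M$, obtaining $T$, and find integer vectors $\alpha,\beta$ and rational vectors $\omega,z$ such that*

$$T\omega=0,\qquad\alpha^T\omega=1,\qquad\beta^T\omega=\theta,\qquad\beta-\theta\alpha=T^Tz. \tag{3}$$

*Moreover, $\|\omega\|_2\le2$, $0\le z\le e$, and all entries of $T,\alpha,\beta$ have absolute value at most $s^5$.*

*Proof* Let $\Lambda$ be the orthogonal projection of $\mathbb Z^{r+k}$ onto $\ker M$. It is a lattice of rank $k$ generated by vectors of length at most one. Choose $k$ independent generators, and let $V_i$ be the span of the first $i$ of them. Choose a basis $a_1,\dots,a_k$ of $\Lambda$ whose first $i$ members form a basis of $\Lambda\cap V_i$, for every $i$. Then $\operatorname{dist}(a_{i+1},V_i)\le1$, and every point of $V_i$ is within $k$ of $\Lambda\cap V_i$.

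Take pairwise orthogonal rational vectors $o_i\in V_i$ with lengths in $[1,2]$. For $i<k$, choose

$$a_i'\in a_{i+1}+(\Lambda\cap V_i)\quad\text{with}\quad\|a_i'-3s^2o_i\|_2\le k+1.$$

The vectors $a_1,a'_1,\dots,a'_{k-1}$ form a basis of $\Lambda$. The matrix with columns $a_i'$ has all singular values at least $3s^2-\sqrt k\,(k+1)\ge1$.

Lift the $a_i'$ to integer vectors and reduce them modulo the rows of $M$. Their lengths are then at most $s^3$. Append them to $M$. The resulting matrix $T$ is primitive, and $\operatorname{vol}T\ge\operatorname{vol}M\ge q$.

The signed maximal minors of $T$ form a vector $w$ with coprime entries. It spans $\ker T$, and $\|w\|_2=\operatorname{vol}T$. Let $W=q\lfloor\|w\|_2/q\rfloor$ and $\omega=w/W$. Then $1\le\|\omega\|_2\le2$. By coprimality, there are integer vectors with $\alpha^Tw=W$ and $\beta^Tw=\theta W$.

Subtract integer combinations of the rows of $T$ from $\alpha$ until

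$$\alpha=\omega/\|\omega\|_2^2+T^Tz',\qquad0\le z'\le e.$$

Since $\beta-\theta\alpha$ is orthogonal to $w$, it equals $T^Tz$ for some $z$. Reducing $\beta$ in the same way gives $0\le z\le e$. The bounds on the entries follow. □

### 4.4 Proof of Theorem 3

From the groups of Lemma 1, select the following.

- Take $\tau u$ row groups, divided into classes $1,\dots,\tau$ of $u$ groups each.
- Take $\tau(u+2h)$ column groups, divided into classes $1,\dots,\tau$ of $u+2h$ groups each.
- Take $4h+3$ further column groups, without a class. Of these, $4h+2$ are *control groups*.

All selected column groups other than the control groups are *ordinary*. Number the positions in each group by $1,\dots,t$. Position $t$ is *last*, and the other positions are *inner*.

Until Step 7 we work only with the selected rows and columns. We regard rows as linear forms in $x$. A vector is *flat* if it is constant on each group.

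*Step 1. The leading digits.* For a column group $G$, define its *mass* $\mu_G(x)=\sum_{j\in G}c_jx_j$. Let $D=8h+4$ and $\psi_0(x)=c^Tx$. Arrange the control groups into $2h+1$ pairs $(G,G')$. Name the corresponding forms $D(\mu_G-\mu_{G'})$ as

$$\psi_1,\dots,\psi_h,\qquad\varphi_0,\dots,\varphi_h .$$

Let $\theta_i$ be the fractional part of $4^iv$. Then $\kappa_i=4\theta_i-\theta_{i+1}$ belongs to $\{0,1,2,3\}$. Our vector $x$ will satisfy

$$\psi_i(x)=2^{-i},\qquad\varphi_i(x)=2^{-i}\theta_i\qquad(0\le i\le h). \tag{4}$$

Under (4), the $2h$ forms

$$P_{2i+1}=4\varphi_i-\kappa_i\psi_i-2\varphi_{i+1},\qquad P_{2i+2}=2\psi_{i+1}-\psi_i\qquad(0\le i<h)$$

vanish, and $\rho=\lfloor v\rfloor\psi_0+\varphi_0$ takes the value $v$.

Put $Q_i=\varphi_i-\theta_i\psi_i$. Then $Q_0=\rho-v\psi_0$ and

$$4Q_i=P_{2i+1}+\theta_{i+1}P_{2i+2}+2Q_{i+1}.$$

Iterating gives

$$\rho-v\psi_0=\sum_{l=1}^{2h}\lambda_lP_l+2^{-h}Q_h,\qquad0\le\lambda_l\le\tfrac14. \tag{5}$$

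Assign a *profile* $\rho_R$ to each row group $R$. For each $l$, one group gets $\rho+DP_l$ and another gets $\rho-DP_l$. The remaining row groups are *ordinary* and get $\rho$. Each profile has the form

$$\rho_R=\sum_Gg_{RG}\,\mu_G,\qquad g_{RG}\in\mathbb Z,\quad g_{RG}=v+O(h^2).$$

For fixed $R$, the number $g_{RG}$ is the same for all ordinary $G$.

*Step 2. Long and short relations.* For an inner column $j$, let $\pi_j(x)=x_j-x_{j'}$, where $j'$ is the last column of its group. Let $\pi$ be the vector of these forms.

The *difference* of a pair of column groups is the last coordinate of the first minus the last coordinate of the second. The *inputs* are the forms $\pi_j$ and the differences of the two pairs that define $\psi_h$ and $\varphi_h$. Since

$$\mu_G=\sum_{j\in G\text{ inner}}c_j\pi_j+dC\,x_{j'},$$

both $\psi_h$ and $\varphi_h$ are integer combinations of inputs.

Partition the $\pi_j$ into *families* according to the position of $j$ and the class of its group, treating "no class" as one more class. The two remaining inputs form another family. There are at most $t^2$ families, and members of a family involve disjoint column groups.

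A *long relation* is an integer combination of inputs with coefficients of absolute value at most $s^6$. Step 4 will produce $O(t^2h)$ long relations. Their number is known now, but their coefficients are not. We prepare room for them.

Write the coefficients of a long relation in base $-2$, with $\lceil7\log s\rceil$ digits from $\{0,1\}$. Horner's rule evaluates the relation by $O(t^2\log s)$ instructions of the types

$$\chi:=0,\qquad\chi:=\chi'+f,\qquad\chi:=\chi',\qquad\chi:=-\chi'-\chi''.$$

Here $\chi$ is a new *register*, $\chi'$ and $\chi''$ are distinct earlier registers, and $f$ is a sum of distinct members of one family. We add the families one by one for each digit, and multiply by $-2$ using the last two types. Only the sums $f$ depend on the coefficients. Everything else, including the family used in each instruction, is fixed in advance.

The total number of registers is $O(t^4h^2)=o(u)$. Realize each register as the difference of its own pair of ordinary column groups. A register occurs in at most two instructions of the second type. We can therefore take its groups from a class in $\{1,2,3\}$ that differs from the classes of those families.

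Each instruction gives a linear form, namely its left side minus its right side. These forms and the final registers of the evaluations are the *short relations*. They have two properties.

- (S1) Each long relation is a linear combination of its short relations with coefficients $s^{O(1)}$. This follows by back substitution.
- (S2) A short relation has coefficients in $\{0,\pm1\}$. At most two per column group can be nonzero, and their positions and signs are known in advance. It involves no class outside $\{1,2,3\}$, except possibly one.

For each short relation $\Delta$, set aside its own two ordinary row groups. In them choose rows $i_\Delta^+$ and $i_\Delta^-$ at a position in $\{4,5\}$ that differs from every class that $\Delta$ can involve.

*Step 3. Rounding.* We prescribe two kinds of entries.

First, in row $i_\Delta^+$ prescribe the lower endpoint wherever $\Delta$ can be $+1$, and the upper endpoint wherever it can be $-1$. Do the opposite in row $i_\Delta^-$. It will then be admissible to add $\Delta$ to the first row and subtract it from the second.

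Second, consider a block with a row group of class $j$ and a column group of class $i$. Prescribe lower endpoints at positions $(i,j),(t,t)$ and upper endpoints at $(i,t),(t,j)$. It will then be admissible to add the *switch* $(e_i-e_t)(e_j-e_t)^T$ to this block. A switch preserves row and column sums.

By the choice of $i_\Delta^\pm$, the two kinds of entries are disjoint. Each block contains at most six of them. By Lemma 2, fill each block $R\times G$ with integers at level $g_{RG}$. Then apply each switch independently with probability $1/2$. Call the resulting matrix $Z$.

For a row $i\in R$, define

$$N_i=Z_i-\frac{b_i}d\rho_R .$$

The prescribed row sums say that $N_i$ vanishes on flat vectors. The prescribed column sums say that

$$\sum_{i\in R}Z_i=B\rho_R,\qquad\text{so}\qquad\sum_{i\in R}N_i=0. \tag{6}$$

*Step 4. The remaining digits.* We form a matrix $M$ whose columns are the inner columns. Let $\tilde c$ be $c$ divided by the greatest common divisor of its selected entries.

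The first $4h+3$ rows of $M$ are the *mass rows*. They are the restrictions of $\tilde c$ to each control group and to the union of the ordinary groups, padded with zeros. The other rows $M_i$ are the inner rows of $Z$, restricted to the inner columns.

Lemma 3 applies to $M$. Let $I_0$ consist of the mass rows, and let $S_0$ consist of the inner columns of the groups without a class. By Lemma 1(a), the inner entries of $\tilde c$ in any group are coprime. The mass rows have disjoint supports, so $I_0\times S_0$ is primitive.

A switch changes exactly one entry of $M$, by $+1$. For each $(i,j)$, the switches fill a $u\times(u+2h)$ submatrix. Its rows are those at position $i$ in groups of class $j$, and its columns are those at position $j$ in groups of class $i$. These $\tau^2$ submatrices have disjoint column sets, and their row sets partition the inner rows.

We may therefore fix the switches so that $M$ is primitive and

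$$\operatorname{vol}M\ge(u/200)^{\tau^2u/2}=s^{\left(\frac12(1-\eta/2)(1-\eta)-o(1)\right)s}\ge q .$$

The number of columns of $M$ exceeds the number of rows by $k=2h\tau^2+(4h+3)(\tau-1)$. Apply Lemma 4 with $\theta=\theta_h$. As long relations, take

$$\psi_h-\alpha^T\pi,\qquad\varphi_h-\beta^T\pi,\qquad a^T\pi,$$

where $a^T$ runs through the mass rows and the $k-1$ appended rows of $T$. This determines all short relations. Define

$$A'=Z+\sum_\Delta\big(e_{i_\Delta^+}-e_{i_\Delta^-}\big)\Delta . \tag{7}$$

This matrix is integer, and it is admissible by Step 3.

Since $N_i$ vanishes on flat vectors, it equals $\sum_jN_{ij}\pi_j$, with the sum over inner columns. Hence, for inner $i$,

$$N_i=M_i\pi+(\text{a combination of the forms }a^T\pi\text{ for mass rows }a^T), \tag{8}$$

with coefficients $s^{O(1)}$. By (3),

$$Q_h=(\varphi_h-\beta^T\pi)-\theta_h(\psi_h-\alpha^T\pi)+z^TT\pi .$$

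Together with (8) and (S1), this gives tiny numbers $\zeta_i,\xi_\Delta$ such that

$$\frac{2^{-h}}dQ_h=\sum_{i\text{ inner}}\zeta_iN_i+\sum_\Delta\xi_\Delta\Delta . \tag{9}$$

*Step 5. The primal vector.* Define a flat vector $x^0$ as follows. The ordinary column groups share mass $1/2$ equally. If (4) requires the form of a control pair to have the value $a\in[0,1]$, its two groups get masses $(1\pm a/2)/D$. Then $x^0$ satisfies (4), and its entries are at least $s^{-O(1)}$.

Let $w$ be the unique vector with $\pi(w)=2^{-h}\omega$ and $\mu_G(w)=0$ for all $G$. It is tiny. The vector $x^0+w$ satisfies (4), and all inputs are tiny on it. By (3), all long relations vanish on it.

Run the instructions on these input values. For each register, add a constant to the coordinates of its first group and subtract the same constant on its second group, so that the register takes the computed value. These constants are tiny, because registers vanish on $x^0$. They affect neither the inputs nor (4).

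Call the resulting vector $x$. It is positive, $c^Tx=1$, and every short relation vanishes on it.

The vector $x-w$ is flat and $M\omega=0$. So (8) gives $N_i(x)=0$ for inner rows, and (6) extends this to last rows. Every profile has the value $v$ at $x$. Therefore

$$A'x=Zx=\frac vd\,b=\gamma b .$$

*Step 6. The dual vector.* The mass of a row group is $\nu_R=\sum_{i\in R}b_iy_i$. Define a flat vector $y^0$ by giving mass $(1\mp\lambda_l/2)/D$ to the group with profile $\rho\pm DP_l$. The ordinary row groups share the remaining mass $1-4h/D$ equally. Then $b^Ty^0=1$, and the entries of $y^0$ are at least $s^{-O(1)}$. By (6) and (5),

$$(y^0)^TZ=\frac1d\sum_R\nu_R\rho_R=\frac1d\Big(\rho-\sum_l\lambda_lP_l\Big)=\gamma c^T+\frac{2^{-h}}dQ_h .$$

For $i\in R$, put $n_i=e_i-\frac{b_i}{dB}\sum_{i'\in R}e_{i'}$. Then $b^Tn_i=0$ and $n_i^TZ=N_i$. By (9), the vector $y^1=y^0-\sum_i\zeta_in_i$ satisfies

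$$(y^1)^TZ=\gamma c^T+\sum_\Delta\xi_\Delta\Delta .$$

For each $\Delta$, add a constant on one of its two row groups and subtract it on the other, so that the resulting vector $y$ satisfies

$$y_{i_\Delta^+}-y_{i_\Delta^-}=-\xi_\Delta .$$

The two groups have the same profile, so this changes neither $y^TZ$ nor $b^Ty$. They also have equal weights in $y^0$, so the constants are tiny. Thus $y>0$ and $b^Ty=1$, and (7) gives $y^TA'=\gamma c^T$.

*Step 7. The unselected rows and columns.* Extend $x$ and $y$ by zeros. Put upper endpoints in all unselected rows of $A'$, and lower endpoints in the remaining entries of the unselected columns.

For an unselected row $i$, Lemma 1(b) and the margin give

$$\sum_{j\in G}A'_{ij}\ge\gamma b_i\sum_{j\in G}c_j+\frac{\varepsilon t}2$$

for every column group $G$. Since $x^0$ is flat and $e^Tx^0\ge1/K$, we get $(A'x^0)_i\ge\gamma b_i+\varepsilon/(2K)$. The difference $x-x^0$ is tiny, so $(A'x)_i\ge\gamma b_i$. Symmetrically, $(y^TA')_j\le\gamma c_j$ for every unselected column $j$.

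Hence $(x,y)$ is a $\gamma$-pair for $(A',b,c)$. □

### 4.5 The algorithm

The construction has two random stages, namely the sampling in Lemma 1 and the switches in Step 3. Both succeed with probability $1-o(1)$. Lemma 2 requires solving a transportation problem. Lemma 4 requires rational linear algebra, Hermite normal forms and rounding of coordinates. All these tasks take polynomial time (Schrijver 1986).

The output can be checked against (2) exactly. Repeating until the check succeeds gives the expected polynomial running time claimed in Sect. 2.2.

## 5 Conclusion

Under the margin and size assumptions of Theorems 1 and 2, a real solution of the inverse problem with diffuse optima can be rounded without changing the optimal value. This holds for demands whose arithmetic size reaches the limit set by Hadamard's inequality, up to an arbitrarily small loss in the exponent. For balanced boxes in the Matrix Casino problem, it determines the threshold exponent up to which all fractions in the central part of the range are attained by endpoint matrices.

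Two questions remain open. Our proof needs every matrix entry to be adjustable, and we do not know which patterns of crisp entries can be allowed. Also, Sect. 3 shows that $K/\varepsilon$ must be bounded by some power of $s$, but the best power is unknown.
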